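# A Single Vector Suffices: Instance-Optimal Low-rank Approximation with Shift-and-Invert Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast methods for rank-$k$ approximation of $X\in\mathbb R^{d\times n}$ combine products with $A=XX^\top$ and shifted solves $(A-sI)^{-1}v$. They adapt their shifts, block sizes and deflation to the gaps in the spectrum. We prove that, at high accuracy and on every spectrum whose $k$ leading eigenvalues are simple, all such methods are matched by a Krylov method with one random starting vector and shifts fixed in advance. The competitor may be any adaptive randomized algorithm. It may know every eigenvalue exactly, and it only has to work on real matrices with precisely these eigenvalues. The overhead is a factor $O(\log^3(2/\gamma))$, where $\gamma\|A\|$ is the least distance between distinct eigenvalues. If the trailing eigenvalues are repeated often enough, the same solves and $k$ additional products suffice, at a polynomial loss in accuracy. In particular, single-vector Lanczos is instance optimal among matrix-vector algorithms in this regime.

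## 1 Introduction

Given $X\in\mathbb R^{d\times n}$ and $k<d$, low-rank approximation asks for a rank-$k$ orthogonal projection $\Pi$ such that $\Pi X$ is almost as close to $X$ as the truncated SVD $X_k$. Let $A=XX^\top$ have eigenvalues $1=\lambda_1\ge\dots\ge\lambda_d\ge0$ and eigenvectors $u_1,\dots,u_d$. We measure the error by
$$\operatorname{err}(\Pi)=\|X-\Pi X\|_F^2-\|X-X_k\|_F^2=\sum_{i\le k}\lambda_i-\operatorname{tr}(\Pi A).$$
This quantity also bounds the excess squared spectral error [13, Lemma 15].

Power iteration is slow when $\lambda_k$ is close to $\lambda_{k+1}$. Gonen and Shalev-Shwartz [11] combined three remedies.

1. **Oversampling.** Iterating on $p>k$ vectors replaces $\lambda_k-\lambda_{k+1}$ by the larger gap $\lambda_k-\lambda_{p+1}$.
2. **Shift-and-invert preconditioning.** Applying $(A-sI)^{-1}$ magnifies the gaps near $s$. The solves can be done by stochastic methods, at a price that depends on the shift [10].
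3. **Adaptive partitioning.** The algorithm estimates the gaps and splits the leading eigenvalues into groups. It chooses a method for each group, and deflates the group before moving on.

This is one of many possible strategies, and an analysis based on one gap ignores most of the spectrum. Our goal is to identify the best strategy for a given spectrum.

We call $v\mapsto Av$ a *product* and $v\mapsto(A-sI)^{-1}v$ a *solve*. An *algorithm* accesses $A$ through these operations. It chooses vectors and shifts adaptively, with unlimited randomness and computation. The *schedule* of a run is its list of operations, including the shifts but not the vectors. For a schedule $\alpha$, we write $r\alpha$ for $r$ repetitions of $\alpha$, and $\alpha+j$ for $\alpha$ followed by $j$ products.

We compare every algorithm with $\mathrm{Krylov}(\alpha)$, which applies the schedule $\alpha$ to one Gaussian vector and returns the best approximation in the resulting space (Section 2.2). Without solves, this is the Lanczos method.

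The comparison requires a lower bound for an arbitrary prescribed spectrum, so we cannot design a hard one. The first step is to write success probabilities, as functions of the spectrum, as mixtures of products $\prod_iD(\lambda_i)^{-1/2}$ with $D$ rational of low degree. Multiplying by $D(y)$ deletes a *double* eigenvalue at $y$. Interpolation of $D$ would therefore relate the success probabilities on different spectra, if double eigenvalues were available.

A typical spectrum has none. The second step is to slide nearby eigenvalues together and control the resulting error by a contraction argument.

### 1.1 Our Results

Throughout, $\lambda_1>\dots>\lambda_k>\lambda_{k+1}$, and $\gamma$ is the least distance between two distinct eigenvalues. The trailing eigenvalues may have any multiplicities.

**Theorem 1.** *Fix a spectrum and $0<\epsilon\le(\gamma/d)^{81}$. Suppose that an algorithm attains $\operatorname{err}\le\epsilon$ with probability at least $1/2$ on every real symmetric $d\times d$ matrix with this spectrum. Then one of its runs on such a matrix has a schedule $\alpha$ for which*
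$$\mathrm{Krylov}\big(r(\alpha+k+1)\big),\qquad r=O(\log^3(2/\gamma)),$$
*attains $\operatorname{err}\le\epsilon$ with probability at least $0.9$ on every such matrix.*

The theorem preserves the shifts themselves, so it applies to any way of pricing them.

**Corollary 1.** *Let a product cost $1$ and a solve with shift $s$ cost $c(s)>0$. If the algorithm of Theorem 1 never pays more than $B$, then a fixed single-vector schedule attains error $\epsilon$ at price $O(r(B+k))$. If the shifts come from a list of $M$ numbers, it suffices to spend this amount on each listed shift and on products, for a total of $O((M+1)r(B+k))$.*

With products alone there is no schedule to choose, and we obtain the complexity of each spectrum. Let $m_\epsilon$ be the least $m$ for which there are polynomials $q_1,\dots,q_k$ of degree at most $m$ with $q_i(\lambda_i)=1$ and $|q_i(\lambda_j)|\le\epsilon$ for all $j\ne i$.

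**Corollary 2.** *For $\epsilon\le(\gamma/d)^{81}$, the optimal number of products $T_\epsilon$ on the given spectrum satisfies*
$$m_\epsilon/r-k-1\;\le\;T_\epsilon\;\le\;m_\epsilon+1.$$
*Lanczos attains the upper bound.*

For example, take $k=1$ and $d$ equally spaced eigenvalues in $[0,1]$. Markov's inequality for polynomials gives $m_\epsilon=\Omega(\sqrt d)$. Hence every algorithm needs $\Omega(\sqrt d/\log^3d)$ products on this particular spectrum.

Our second theorem removes the factor $r$ when the trailing eigenvalues are repeated. Let $\gamma_k$ be the least distance between two of $\lambda_1,\dots,\lambda_k$, with $\gamma_1=1$. Let $\theta$ be the largest principal angle between the output and $\operatorname{span}(u_1,\dots,u_k)$.

**Theorem 2.** *Suppose that $\lambda_{k+1},\dots,\lambda_d$ take $\ell$ distinct values, each at least $\mu\ge32(T+k+\ln(10\ell))$ times. Suppose that an algorithm with at most $T$ operations attains $\tan\theta\le\tau$ with probability at least $1/2$ on every real symmetric matrix with this spectrum, where*
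$$\beta:=6\tau\sqrt{(T+k)/\mu}\;\le\;\gamma_k/(3k).$$
*Then one of its runs has a schedule $\alpha$ for which $\mathrm{Krylov}(\alpha+(k-1))$ attains $\operatorname{err}=O(k^3d\beta^2)$ with probability at least $0.9$. This method performs the same solves as that run and $k$ more products.*

If all trailing multiplicities equal $\mu$, the error is $O(k^3\ell(T+k)\tau^2)$.

We note the limits of these statements. Simplicity of the leading eigenvalues is necessary, since one starting vector sees only one direction of each eigenspace. Theorem 1 concerns the high-accuracy regime, and we have not optimized its exponents. Finally, we count operations in exact arithmetic. Corollary 1 does not model a solver whose price depends on earlier deflation, as the solver in [11] does.

### 1.2 Related work

Gap-dependent upper bounds were proved for block Krylov iteration in [13] and for deflation in [1]. The closest result to ours is that of Meyer, Musco and Musco [12]. They show that a single vector matches the known *guarantees* of block Krylov methods, up to a logarithm of the least gap. Chen et al. [6] treat intermediate block sizes. We compare with the actual performance of every algorithm.

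For deterministic matrix-vector algorithms, optimality of Krylov information goes back to Nemirovski and Yudin [14]. Their adversary chooses the eigenvectors after seeing the queries, which is not possible against a randomized algorithm.

Known randomized lower bounds [2, 4, 16, 17] use specially constructed hard instances, such as deformed Wigner or Wishart matrices. The general reduction of Chewi et al. [7] simulates $T$ adaptive products by a block Krylov method with about $T^2$ products, and requires $T^2<d$. It is applied to low-rank approximation in [2] and to linear systems in [9], on spectra with large multiplicities. Theorem 1 needs neither a special spectrum nor a large dimension, and Theorem 2 replaces the quadratic loss by an additive $k$. Both allow solves.

The rational Krylov method is due to Ruhe [15]. Studying success probabilities through low-degree functions follows the spirit of the polynomial method [3]. In Section 4, the gradual exposure of a random rotation follows [4, 7]. The bound on minors used there is the standard McMillan degree bound of linear systems theory [5].

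**Organization.** Section 2 describes the single-vector method. Sections 3 and 4 prove Theorems 1 and 2. The supporting lemmas not proved there are proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation

For a schedule $\alpha$ of length $|\alpha|$, let $w_\alpha(x)=\prod(x-s)$, with one factor for each solve. Define
$$\mathcal R(\alpha)=\{P/w_\alpha:\ \deg P\le|\alpha|\}.$$
This space can only grow when operations are added. The $t$-th operation applies $\psi_t(A)$, where $\psi_t(x)$ is $x$ or $1/(x-s_t)$. Any polynomial in $\psi_1,\psi_2,\dots$ of degree at most $r$ in each variable belongs to $\mathcal R(r\alpha)$.

A *$\rho$-filter* for a simple eigenvalue $\lambda$ is a function $q$ with $q(\lambda)=1$ and $|q|\le\rho$ at all other eigenvalues.

### 2.2 The single-vector method

> **Algorithm $\mathrm{Krylov}(\alpha)$**
>
> 1. Draw $g\sim\mathcal N(0,I_d)$ and compute $\mathcal K=\{q(A)g:q\in\mathcal R(\alpha)\}$.
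> 2. Return a rank-$k$ projection with range in $\mathcal K$ that maximizes $\operatorname{tr}(\Pi A)$.

By partial fractions, $\mathcal K$ is spanned by $g$ and vectors $A^jg$ and $(A-sI)^{-j}g$, one for each operation of $\alpha$. One more product determines $A$ on all of $\mathcal K$, which is all that the second stage needs.

**Lemma 1.** *If $\rho<1/k$ and $\mathcal R(\alpha)$ contains $\rho$-filters for $\lambda_1,\dots,\lambda_k$, then $\mathrm{Krylov}(\alpha)$ attains $\operatorname{err}\le12500\,k^3d\rho^2$ with probability at least $0.9$.*

### 2.3 Precision and randomness

Algorithms are Borel measurable and halt. Shifts come from a fixed countable set, such as the rationals, and are not eigenvalues of the input.

We run the competitor on $A=U\Lambda U^\top$, where $\Lambda$ is the given diagonal matrix of eigenvalues and $U$ is Haar distributed on the orthogonal group. For any given event, we may fix the algorithm's random seed without decreasing the probability of that event.

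## 3 From an Arbitrary Algorithm to Filters

Fix a simple eigenvalue $\lambda$, and let $E$ be the set of the other distinct eigenvalues. Note that $|E|\le1/\gamma$. Fix $0<\eta\le\gamma^{40}$ and put
$$L=\lceil\log_2(2/\gamma)\rceil,\qquad K=24L+1,\qquad C=1000L^3,\qquad r=4C.$$

A run *certifies* $\lambda$ if its last operation is a product with a unit vector $v$ satisfying $\|Av-\lambda v\|\le\eta$. A schedule $\alpha$ ending in a product is *bad* if $\mathcal R(r\alpha)$ contains no $\eta^{C/4}$-filter for $\lambda$.

**Proposition 1.** *For any algorithm, the probability of certifying $\lambda$ with a bad schedule is at most $\gamma/4$.*

Moving $\lambda$ by $2\eta$ makes certification impossible. We will show that the probability of certifying with a bad schedule barely changes under this move.

### 3.1 The success probability as a function of the spectrum

**Lemma 2.** *Assume $2\eta\le\gamma$. Let $\mathcal A$ be a finite set of schedules whose shifts avoid the spectrum and $[\lambda,\lambda+2\eta]$. Suppose that, with probability $p>0$, an algorithm certifies $\lambda$ with a schedule in $\mathcal A$. Then there are functions*
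$$F_\alpha(x_1,\dots,x_d)=\int\prod_{i=1}^dD_\Theta(x_i)^{-1/2}\,d\nu_\alpha(\Theta),\qquad\alpha\in\mathcal A,$$
*with the following properties.*

- *(a) $\nu_\alpha$ is a finite complex measure with compact support. The function $D_\Theta\in\mathcal R(2\alpha)$ has complex coefficients that are continuous in $\Theta$. On the real line minus the shifts of $\alpha$, we have $|D_\Theta|\ge1$, and $D_\Theta^{-1/2}$ is a smooth branch.*
- *(b) $\sum_\alpha|F_\alpha|\le2$ at every point of $\mathbb R^d$ whose coordinates avoid the shifts of $\mathcal A$.*
- *(c) Replacing $\lambda$ by $\lambda+2\eta$ in the given spectrum changes $\sum_\alpha F_\alpha$ by at least $p/2$ in absolute value.*

### 3.2 The partitioning strategy

We first choose the eigenvalues that will move. This choice does not depend on the schedule, which is what allows adaptive shifts.

Split $E$ into *groups* of $K$ consecutive points, ignoring fewer than $K$ points at the right end. For a group $g$, let $J_g$ be its convex hull, and let $I_g$ be a shortest interval between two of its consecutive points. Thus
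$$\gamma\le|I_g|\le|J_g|/(24L).$$
Let $\mathcal N(g)$ be the set of groups $g'\ne g$ with $\operatorname{dist}(J_g,J_{g'})\ge|J_{g'}|$. Since the hulls are disjoint,
$$\sum_{g'\in\mathcal N(g)}\frac{|I_{g'}|}{\operatorname{dist}(J_g,J_{g'})}\le\frac{2}{24L}\sum_{g'\in\mathcal N(g)}\int_{J_{g'}}\frac{dy}{\operatorname{dist}(y,J_g)}\le\frac{4\ln(1/\gamma)}{24L}\le\frac16.\tag{1}$$

Each bad schedule uses some of the groups to hold its interpolation nodes.

**Lemma 3.** *Let $\alpha$ be bad and $N=3|\alpha|+1$. Then $CN\le1/\gamma$, and every shift of $\alpha$ is at distance at least $\sqrt\eta$ from $\lambda$. Moreover, there are a number $Z_\alpha>0$ and disjoint closed intervals $H_1,\dots,H_N$, each of one of two kinds.*

- *A passive interval $H_j$ contains a shift of $\alpha$. We fix one and call it $b_j$.*
- *An active interval $H_j$ contains no shift of $\alpha$. It is assigned a direction (left or right) and a group $g(j)$. The hull $J_{g(j)}$ lies in $H_j$, at distance at least $|J_{g(j)}|$ from its endpoints.*

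*For any choice of $b_l\in I_{g(l)}$ in the active intervals, put*
$$R_j(x)=w_\alpha(x)^{-3}\prod_{l\ne j}(x-b_l).$$
*Then every active $j$ satisfies:*

- *(i) $|R_j(t)|\le8|R_j(t')|$ whenever $t,t'\in I_{g(j)}$ and $t$ precedes $t'$ in the assigned direction.*
- *(ii) $|R_j(t)|\ge\gamma^2\eta^{1/4}Z_\alpha/8$ for $t\in I_{g(j)}$.*
- *(iii) $|R_j'(\xi)|\le8N\gamma^{-4}\eta^{-1/2}Z_\alpha$ for $\xi\in[\lambda,\lambda+2\eta]$.*

In particular, $g(l)\in\mathcal N(g(j))$ for any two distinct active indices $j$ and $l$.

### 3.3 Merging pairs of eigenvalues

Let $\mathbf x^0\in\mathbb R^{d-1}$ list the eigenvalues other than $\lambda$, with multiplicity.

**Lemma 4.** *Let $\mathcal A$ be a finite set of bad schedules, and let the $F_\alpha$ satisfy (a) and (b) of Lemma 2. For every $\xi\in[\lambda,\lambda+2\eta]$,*
$$\sum_{\alpha\in\mathcal A}|\partial_\xi F_\alpha(\xi,\mathbf x^0)|\le\tfrac12\gamma^{-8}\eta^{-3/4}.$$

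**Proof.** For each group $g$, select two coordinates of $\mathbf x^0$ equal to the two endpoints of $I_g$. A *configuration* $\mathbf x$ is obtained by replacing each such pair by any $x_g^-\le x_g^+$ in $I_g$, avoiding the shifts of $\mathcal A$.

Fix $\xi$. For each $\alpha$ define
$$h_{\mathbf x}(t)=\int D_\Theta(t)\,D_\Theta(\xi)^{-3/2}\prod_{i=1}^{d-1}D_\Theta(x_i)^{-1/2}\,d\nu_\alpha(\Theta).$$
This function lies in $\mathcal R(2\alpha)$ and satisfies three identities. First,
$$\partial_\xi F_\alpha(\xi,\mathbf x)=-\tfrac12h_{\mathbf x}'(\xi).\tag{2}$$
Second, let $\mathbf x^g$ be $\mathbf x$ with both coordinates of the pair $g$ replaced by $\xi$. Then
$$h_{\mathbf x}(a)=F_\alpha(\xi,\mathbf x^g)\qquad\text{if }x_g^-=x_g^+=a.\tag{3}$$
Third, let $\mathbf x(t)$ have one coordinate equal to $t$ and all others fixed. Since $(D^{1/2})'=\frac12D'D^{-1/2}$,
$$\frac{d}{dt}\big[h_{\mathbf x(t)}(t)\big]=\tfrac12h'_{\mathbf x(t)}(t).\tag{4}$$
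In (2) and (4), the prime differentiates only the argument of $h$.

**Interpolation.** Apply Lemma 3 to $\alpha$. For active $j$, let $b_j$ be the later of $x_{g(j)}^-,x_{g(j)}^+$ in the assigned direction. The polynomial $h_{\mathbf x}w_\alpha^3$ has degree at most $3|\alpha|=N-1$, and it vanishes at every shift of $\alpha$. Lagrange interpolation at $b_1,\dots,b_N$ therefore gives
$$h_{\mathbf x}=\sum_{j\text{ active}}c_j(\mathbf x)R_j,\qquad c_j(\mathbf x)=\frac{h_{\mathbf x}(b_j)}{R_j(b_j)}.\tag{5}$$
Since $R_l(x)=R_j(x)(x-b_j)/(x-b_l)$, we have
$$h'_{\mathbf x}(b_j)=R_j'(b_j)\,c_j+R_j(b_j)\sum_{l\ne j}\frac{c_l}{b_j-b_l}.\tag{6}$$
Here and below, sums over $l$ run over active indices.

**Moving one node.** Fix an active $j$, write $g=g(j)$, and let $a$ be the other member of its pair. Let $\mathbf x(t)$ be $\mathbf x$ with $b_j$ replaced by $t$, for $t$ between $a$ and $b_j$. The function $R_j$ does not depend on the $j$-th node. Substituting $h_{\mathbf x(t)}(t)=R_j(t)c_j(\mathbf x(t))$ and (6) into (4) yields
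$$\frac d{dt}\Big[|R_j(t)|^{1/2}c_j(\mathbf x(t))\Big]=\frac12|R_j(t)|^{1/2}\sum_{l\ne j}\frac{c_l(\mathbf x(t))}{t-b_l}.$$
Integrate from $a$ to $b_j$ and divide by $|R_j(b_j)|^{1/2}$. By (i), the resulting ratios of square roots are at most $\sqrt8<3$. By (3), $c_j(\mathbf x(a))=F_\alpha(\xi,\mathbf x^g)/R_j(a)$. Together with (ii), this gives
$$Z_\alpha|c_j(\mathbf x)|\le\frac{24\,|F_\alpha(\xi,\mathbf x^g)|}{\gamma^2\eta^{1/4}}+\frac32\int_{x_g^-}^{x_g^+}\sum_{l\ne j}\frac{Z_\alpha|c_l(\mathbf x(t))|}{\operatorname{dist}(J_g,J_{g(l)})}\,dt.\tag{7}$$

**Contraction.** Let $W_g(\mathbf x)$ be the sum of $Z_\alpha|c_j(\mathbf x)|$ over all $\alpha\in\mathcal A$ that have an active index $j$ with $g(j)=g$. Define
$$W^*=\sup_{g,\mathbf x}\,W_g(\mathbf x)/|I_g|.$$
This is finite by (a) and (ii).

Now sum (7) over the schedules that use $g$. The point $\mathbf x^g$ does not depend on $\alpha$, so (b) bounds the first terms. The path $\mathbf x(t)$ depends on $\alpha$ only through the direction, so there are at most two paths. All but finitely many points on each path are configurations. Using (1),
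$$W_g(\mathbf x)\le\frac{48}{\gamma^2\eta^{1/4}}+2\cdot\frac32\cdot|I_g|\cdot\frac{W^*}6.$$
Dividing by $|I_g|\ge\gamma$ and taking the supremum gives $W^*\le96\gamma^{-3}\eta^{-1/4}$.

Since $\sum_g|I_g|\le1$, we have $\sum_gW_g(\mathbf x^0)\le W^*$. Finally, (2), (5), (iii) and $N\le1/(1000\gamma)$ give
$$\sum_\alpha|\partial_\xi F_\alpha(\xi,\mathbf x^0)|\le\frac4{1000}\,\gamma^{-5}\eta^{-1/2}\,W^*\le\tfrac12\gamma^{-8}\eta^{-3/4}.\qquad\blacksquare$$

### 3.4 Proof of the main result

**Proof of Proposition 1.** We may assume that a bad schedule exists, so $\gamma\le1/1000$ by Lemma 3. There are countably many schedules. It therefore suffices to bound the probability $p$ of certifying with a schedule from a finite set $\mathcal A$ of bad ones.

By Lemma 3, the shifts of $\mathcal A$ avoid $[\lambda,\lambda+2\eta]$. If $p>0$, Lemma 2(c) and Lemma 4 give
$$p/2\le2\eta\cdot\tfrac12\gamma^{-8}\eta^{-3/4}=\gamma^{-8}\eta^{1/4}\le\gamma^2.$$
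Hence $p\le2\gamma^2\le\gamma/4$. $\blacksquare$

**Proof of Theorem 1.** Put $\eta=\sqrt{\epsilon/\gamma}$, so that $\eta\le\gamma^{40}$ and $\eta\le\epsilon^{1/4}$. Suppose that the output $\Pi$ has error at most $\epsilon$, and let $p_j=\|\Pi u_j\|^2$. Since $\sum_jp_j=k$,
$$\epsilon\ge\sum_{i\le k}\lambda_i(1-p_i)-\sum_{j>k}\lambda_jp_j\ge\gamma\sum_{i\le k}(1-p_i).$$
For each $i\le k$, the unit vector $v=\Pi u_i/\|\Pi u_i\|$ therefore satisfies
$$\|Av-\lambda_iv\|\le\sqrt{1-p_i}\le\eta.$$

Extend the algorithm by $k$ products, which determine $A$ on the range of $\Pi$. For a given $i$, let it then find a unit vector in this range minimizing $\|Av-\lambda_iv\|$, and apply one last product to that vector. On a successful run with schedule $\alpha$, this extension certifies $\lambda_i$. Its schedule is $\alpha+k+1$, whichever $i$ was chosen.

By Proposition 1, the probability that the run succeeds and this schedule is bad for some $i\le k$ is at most $k\gamma/4\le1/4$. The run succeeds with probability at least $1/2$. So for some run, $\mathcal R(r(\alpha+k+1))$ contains $\eta^{C/4}$-filters for all of $\lambda_1,\dots,\lambda_k$.

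These are $\epsilon$-filters, because $\eta^{C/4}\le\epsilon$. Lemma 1 bounds the error by $12500k^3d\epsilon^2\le\epsilon$. $\blacksquare$

Corollary 1 follows because adding operations preserves the filters. For Corollary 2, the proof above shows $m_\epsilon\le r(T_\epsilon+k+1)$, and Lemma 1 gives the upper bound.

## 4 Repeated Trailing Eigenvalues

For Theorem 2 we construct the filters directly from one run of the competitor.

**Lemma 5.** *Run a deterministic algorithm with at most $T$ operations on $U\Lambda U^\top$, where $d\ge2T+k$, and let $m=T+k$. On an extension of the probability space there are independent $g_1,\dots,g_d\sim\mathcal N(0,I_m)$ for which the following holds almost surely. For every basis $Q\in\mathbb R^{d\times k}$ of the output space, there is a $k\times m$ matrix $P(x)$ of rational functions such that:*

- *(a) $Q^\top u_j=P(\lambda_j)g_j$ for every $j$.*
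- *(b) For every constant matrix $G$ with $m$ rows, all minors of $P(x)G$ belong to $\mathcal R(\alpha)$, where $\alpha$ is the schedule of the run.*

Part (b) says that a minor of any size obeys the same degree bound as a single entry. This is why no factor of $k$ is lost.

**Proof of Theorem 2.** Fix a seed with success probability at least $1/2$, and apply Lemma 5. We use two standard facts [8]. A $\mu\times m$ standard Gaussian matrix has least singular value below $\sqrt\mu-\sqrt m-t$ with probability at most $e^{-t^2/2}$. The same probability bound holds for the event $\|g_j\|>\sqrt m+t$.

For each trailing value $y$, let $G_y$ have as its rows $\mu$ of the vectors $g_j$ with $\lambda_j=y$. Except with probability
$$\ell e^{-\mu/32}+ke^{-2m}<1/4,$$
every $G_y$ has least singular value at least $\sqrt\mu/2$, and $\|g_j\|\le3\sqrt m$ for all $j\le k$. Fix a successful run on which these bounds hold.

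Choose the basis $Q$ with $Q^\top u_j=e_j$ for $j\le k$. Its component in the trailing eigenspace has norm $\tan\theta\le\tau$. By (a), $\|P(y)G_y^\top\|\le\tau$, and so $\|P(y)\|\le2\tau/\sqrt\mu$ for every trailing value $y$.

Let $M(x)=P(x)[g_1,\dots,g_k]$. For $j\le k$ and trailing $y$,
$$M(\lambda_j)e_j=e_j,\qquad\|M(y)e_j\|\le\beta.$$
Define $q_i(x)$ as the determinant of the $k\times k$ matrix whose $i$-th column is $M(x)e_i$, and whose $j$-th column, for $j\ne i$, is
$$e_j-\frac{x-\lambda_i}{\lambda_j-\lambda_i}\,M(x)e_j.$$

At $x=\lambda_i$ this matrix is the identity. At $x=\lambda_j$, for $j\le k$ and $j\ne i$, its $j$-th column vanishes. At a trailing value $y$, Hadamard's inequality gives
$$|q_i(y)|\le\beta(1+\beta/\gamma_k)^{k-1}\le2\beta<1/k.$$
Thus $q_i$ is a $2\beta$-filter for $\lambda_i$.

Expanding the determinant by columns writes $q_i$ as a linear combination of the functions $(x-\lambda_i)^{|J|-1}\det M_{J,J}(x)$, over sets $J\subseteq\{1,\dots,k\}$ containing $i$. By (b), these belong to $\mathcal R(\alpha+(k-1))$. Lemma 1 completes the proof. $\blacksquare$

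## References

[1] Z. Allen-Zhu and Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. NIPS, 2016.

[2] A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191.

[3] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. J. ACM, 2001.

[4] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[5] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[6] T. Chen, E. Epperly, R. Meyer, C. Musco and A. Rao. Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486.

[7] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. J. ACM, 2024.

[8] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

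[9] M. Dereziński, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[10] D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli and A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. ICML, 2016.

[11] A. Gonen and S. Shalev-Shwartz. Faster low-rank approximation using adaptive gap-based preconditioning. arXiv:1607.02925.

[12] R. Meyer, C. Musco and C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. SODA, 2024.

[13] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NIPS, 2015.

[14] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] A. Ruhe. Rational Krylov sequence methods for eigenvalue computation. Linear Algebra Appl., 1984.

[16] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

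[17] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.

## Appendix A Proofs

### A.1 Proofs from Section 2

**Proof of Lemma 1.** With probability at least $0.9$, we have $\|g\|^2\le20d$ and $|u_i^\top g|\ge1/(25k)$ for all $i\le k$. If $q_i$ is the filter for $\lambda_i$, then $z_i=q_i(A)g/(u_i^\top g)\in\mathcal K$ satisfies
$$\|z_i-u_i\|^2\le12500k^2d\rho^2.$$
The matrix $(q_i(\lambda_j))_{i,j\le k}$ is strictly diagonally dominant, so the $z_i$ are independent. The projection $\Pi'$ onto their span satisfies
$$\operatorname{tr}(\Pi'A)\ge\sum_{i\le k}\lambda_i\|\Pi'u_i\|^2\ge\sum_{i\le k}\lambda_i-\sum_{i\le k}\|z_i-u_i\|^2.$$
The returned projection is at least as good. $\blacksquare$

### A.2 Proofs from Section 3.1

**Proof of Lemma 2.** Fix the seed, and assume without loss of generality that all queries $v_t$ are unit vectors. Write $z_t$ for the responses.

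**A continuous algorithm.** Only finitely many operations occur in $\mathcal A$. Make the algorithm stop if it requests any other operation, or once it reaches the greatest length in $\mathcal A$. Its rule at each step maps the history to a pair: a probability vector on these operations and "stop", and a query in the unit ball.

The histories form a finite union of Euclidean spaces, and the pairs form a compact convex set. By the theorems of Lusin and Tietze, we may replace the rules by continuous ones, defined on all histories, that leave the run on $U\Lambda U^\top$ unchanged except with probability $p/20$.

For each $\alpha\in\mathcal A$, of length $T$, choose a continuous function $\phi_\alpha$ of the history with values in $[0,1]$. We require it to have compact support inside the open set
$$\{\|z_T-\lambda v_T\|<2\eta\|v_T\|\},$$
and we take $\phi_\alpha=0$ unless $\alpha$ ends in a product. By inner regularity, we can arrange that these functions equal $1$ on the certifying runs, except for runs of total probability $p/20$.

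Now add independent $\mathcal N(0,\sigma^2I)$ noise to every query. For $x\in\mathbb R^d$ avoiding the shifts, run this algorithm on $U\operatorname{diag}(x)U^\top$. Let $F_\alpha^0(x)$ be the expectation of $\phi_\alpha$ times the indicator that the schedule is $\alpha$. These functions have three properties.

- They are nonnegative, and $\sum_\alpha F_\alpha^0\le1$.
- For small $\sigma$, their sum at the given spectrum is at least $0.8p$, by continuity and Fatou's lemma.
- They vanish when $\lambda$ is replaced by $\lambda+2\eta$, since then $\|Av-\lambda v\|\ge2\eta\|v\|$ for all $v$.

**Removing adaptivity.** Fix $\alpha$ of length $T$, and let $V=[v_1,\dots,v_T]$ and $Z=[z_1,\dots,z_T]$. The noisy queries have densities. For a fixed input matrix, the expectation above is therefore $\int\Phi(V,Z)\,dV$ with $z_t=\psi_t(A)v_t$. Here $\Phi$ is the product of $\phi_\alpha$, the conditional densities of the queries, and the probabilities of choosing the operations of $\alpha$ and then stopping. It is continuous, has compact support, and does not depend on $A$.

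Averaging over $U$ replaces $A$ by $\operatorname{diag}(x)$ and $\Phi(V,Z)$ by $\mathbb E_U\Phi(UV,UZ)$. The latter is rotation invariant, so it is a continuous, compactly supported function of the Gram matrix $\Gamma=[V,Z]^\top[V,Z]$. Dividing it by the standard Gaussian density of $V$ gives
$$F_\alpha^0(x)=\mathbb E f(\Gamma).$$
Now $V$ has independent standard Gaussian entries, and $f$ does not depend on $x$. Extend $f$ to a continuous, compactly supported function on all symmetric $2T\times2T$ matrices.

**Fourier expansion.** Convolution with a Fejér kernel approximates $f$ uniformly, within $p/(10|\mathcal A|)$, by a function
$$\int e^{-\frac{\mathrm i}2\operatorname{tr}(\Theta\Gamma)}\,d\nu_\alpha(\Theta),$$
where $\nu_\alpha$ is a finite complex measure with compact support. Let $F_\alpha$ be the expectation of this approximation. Properties (b) and (c) follow from the three properties above.

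Let $\Psi(y)$ be the $2T\times T$ matrix formed by stacking $I$ on $\operatorname{diag}(\psi_1(y),\dots,\psi_T(y))$. The rows of $[V,Z]$ are independent, and row $i$ is distributed as $\Psi(x_i)v$ with $v\sim\mathcal N(0,I_T)$. Hence
$$\mathbb E\,e^{-\frac{\mathrm i}2\operatorname{tr}(\Theta\Gamma)}=\prod_{i=1}^dD_\Theta(x_i)^{-1/2},\qquad D_\Theta(y)=\det\big(I+\mathrm i\,\Psi(y)^\top\Theta\Psi(y)\big).$$
The Gaussian integral defines a smooth branch of the square root. We have $|D_\Theta|\ge1$ because $\Psi^\top\Theta\Psi$ is real symmetric. Finally, the determinant has degree at most two in each $\psi_t$, so $D_\Theta\in\mathcal R(2\alpha)$. This proves (a). $\blacksquare$

### A.3 Proofs from Section 3.2

**Proof of Lemma 3.** Write $w=w_\alpha$. Since $\alpha$ contains a product, $\deg w\le|\alpha|-1$. It follows that
$$P/w^{3C}\in\mathcal R(4C\alpha)\qquad\text{whenever }\deg P<CN.$$
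If $|E|<CN$, one such function vanishes on $E$ and not at $\lambda$, which contradicts badness. Hence $CN\le|E|\le1/\gamma$.

If a shift $s$ were within $\sqrt\eta$ of $\lambda$, then $((\lambda-s)/(x-s))^C$ would be bounded on $E$ by $(2\sqrt\eta/\gamma)^C\le\eta^{C/4}$. This again contradicts badness.

**The intervals.** Choose $S\subseteq E$ of size $CN$ to maximize the weighted Fekete product
$$\prod_{\substack{y,y'\in S\\y<y'}}|y-y'|\;\prod_{y\in S}|w(y)|^{-3C}.$$
Define $Z=Z_\alpha>0$ and, for $y\in S$, functions $q_y$ by
$$Z^C=|w(\lambda)|^{-3C}\prod_{y'\in S}|\lambda-y'|,\qquad q_y(x)=w(x)^{-3C}\prod_{y'\in S\setminus\{y\}}(x-y').$$
Exchanging $y$ for another point of $E$ cannot increase the Fekete product. So the maximum of $|q_y|$ on $E$ is attained at $y$. Since $\alpha$ is bad and $|\lambda-y|\le1$,
$$|q_y(y)|>\eta^{C/4}|q_y(\lambda)|\ge\eta^{C/4}Z^C.\tag{8}$$

Split $S$ into consecutive blocks $S_1<\dots<S_N$ of size $C$, and let $H_j$ be the convex hull of $S_j$. Declare $H_j$ passive if it contains a shift of $\alpha$, and active otherwise.

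**Two comparisons.** Let $b_l\in H_l$ be arbitrary and let $y\in S_j$. If $j<l<N$, each point of $S_l$ is closer to $y$ than $b_{l+1}$ is. The symmetric statement holds on the left. All distances are at most $1$, and $|y-b_{j\pm1}|\ge\gamma$. Therefore $|q_y(y)|\le\gamma^{-2C}|R_j(y)|^C$, and (8) gives
$$|R_j(y)|\ge\gamma^2\eta^{1/4}Z\qquad\text{for }y\in S_j.\tag{9}$$

Similarly, if $H_{l-1}$ and $H_l$ both lie to the right of $\lambda$, then each point of $S_l$ is farther from $\lambda$ than $b_{l-1}$ is. The symmetric statement holds on the left. These comparisons leave out at most three blocks, whose points are at distance at least $\gamma$ from $\lambda$. Hence
$$|w(\lambda)|^{-3}\prod_{l=1}^N|\lambda-b_l|\le\gamma^{-3}Z.\tag{10}$$

**Near monotonicity.** Let $H_j=[e^-,e^+]$ be active. Cut $[e^-+\gamma,e^+-\gamma]$ at its midpoint and at the points whose distance from the nearer endpoint of $H_j$ is $2^i\gamma$. This produces at most $2L$ cells. The length of each cell is at most its distance from the endpoints of $H_j$.

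First fix the nodes $b_l\in H_l$ for $l\ne j$. The function $\ln|R_j(t)|$ is a sum of at most $2N$ terms $\pm\ln|t-b|$ with $b\notin H_j$. Each such $b$ is at least three half-lengths from the center of any given cell. On that cell, the degree-$L$ Taylor polynomial of $\ln|R_j|$ about the center therefore has error at most $N3^{-L}\le1/3$.

Cut the cell into at most $L$ pieces on which this polynomial is monotone, and direct each piece so that the polynomial is nondecreasing. Then $|R_j(t)|\le2|R_j(t')|$ whenever $t$ precedes $t'$ in a piece.

Now let the other nodes vary. For $t,t'$ in one cell, consider
$$b\mapsto\ln\frac{|t-b|}{|t'-b|}.$$
On each side of $H_j$ this function is monotone, has constant sign, and has absolute value at most $\ln2$. The intervals $H_l$ are disjoint, so moving all nodes within their intervals changes $\ln|R_j(t)/R_j(t')|$ by at most $2\ln2$. Thus, for all choices of the nodes,
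$$|R_j(t)|\le8|R_j(t')|\qquad\text{whenever }t\text{ precedes }t'\text{ in a piece}.\tag{11}$$

**Choosing the group.** If a piece contains $\lambda$, cut it there. There are now at most $2L^2+1$ pieces, and they cover the $C-2$ interior points of $S_j$. So some piece contains at least $2K$ points of $S_j$.

The interval between the first and last of these points contains at least $2K$ consecutive points of $E$, and hence a whole group. Let $g(j)$ be this group, with the direction of the piece. Its hull lies in one cell, so it has the required distance from the endpoints of $H_j$. It is also at distance at least $\gamma$ from $\lambda$.

Property (i) is (11). Property (ii) follows from (9) and (11), applied to the first point of $S_j$ in the piece.

For (iii), inequality (10) and $|\lambda-b_j|\ge\gamma$ give $|R_j(\lambda)|\le\gamma^{-4}Z$. For the nodes allowed in the statement, $R_j$ has at most $2N$ zeros and poles, all at distance at least $\sqrt\eta$ from $\lambda$. On $[\lambda,\lambda+2\eta]$ we therefore have
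$$|R_j'/R_j|\le4N/\sqrt\eta,\qquad|R_j|\le e^{8N\sqrt\eta}|R_j(\lambda)|\le2|R_j(\lambda)|.$$
Multiplying these bounds proves (iii). $\blacksquare$

### A.4 Proofs from Section 4

**Proof of Lemma 5.** We expose $U$ gradually. We maintain a subspace $\mathcal W$ that contains all queries and responses so far, and on which $U^\top$ is known. Given everything exposed, the restriction of $U^\top$ to $\mathcal W^\perp$ is a uniformly random isometry onto $(U^\top\mathcal W)^\perp$.

Write the next query as $v=v'+a\,n$, where $v'\in\mathcal W$ and $n$ is a unit vector orthogonal to $\mathcal W$. Then $U^\top n$ is uniform on the unit sphere of $(U^\top\mathcal W)^\perp$. Multiply it by an independent $\chi$ variable with $d-\dim\mathcal W$ degrees of freedom, and add an independent standard Gaussian vector in $U^\top\mathcal W$. The result $\zeta$ is a standard Gaussian vector in $\mathbb R^d$, independent of the past. Moreover,
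$$U^\top n\in\operatorname{span}(\zeta,U^\top\mathcal W).$$

For the response $z$, the vector $U^\top z=\psi_t(\Lambda)U^\top v$ is now determined. Observing $z$ exposes $U$ on one more known vector, which preserves the invariant. Add $n$ and $z$ to $\mathcal W$.

At the end, treat $k$ basis vectors of the output in the same way, without applying any operation. If the run is shorter than $T$, add unused Gaussian vectors. This produces independent standard Gaussian vectors $\zeta_1,\dots,\zeta_m$. Let $g_1,\dots,g_d$ be the rows of $[\zeta_1,\dots,\zeta_m]$.

In the eigenbasis, every query is a linear combination of the $\zeta_i$ and the earlier responses. Every output vector is a linear combination of the $\zeta_i$ and all responses. Put $\Psi(x)=\operatorname{diag}(\psi_1(x),\dots,\psi_{|\alpha|}(x))$. Then there are real matrices $B_1,\dots,B_4$, depending on the run and with $B_2$ strictly lower triangular, such that (a) holds for
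$$P(x)=B_3+B_4\Psi(x)\big(I-B_2\Psi(x)\big)^{-1}B_1.$$

Any minor of $P(x)G$ has the form $\det(E_1P(x)E_2)$ with constant matrices $E_1,E_2$. Since $\det(I-B_2\Psi)=1$, the Schur complement formula gives
$$\det(E_1PE_2)=\det\begin{pmatrix}I-B_2\Psi&B_1E_2\\-E_1B_4\Psi&E_1B_3E_2\end{pmatrix}.$$
Each $\psi_t$ occurs in only one column, so this determinant is affine in each $\psi_t$. It therefore belongs to $\mathcal R(\alpha)$, which proves (b). $\blacksquare$
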